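# Multipath TCP: A Short Proof of Existence, Uniqueness and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peng, Walid, Hwang and Low gave three conditions, C1–C3, for a fluid model of multipath TCP to have a unique equilibrium, and for that equilibrium to be globally stable when the gain of each route depends only on its own rate. We give a short proof, for continuous model data, that does not need C1. Existence is one application of Brouwer's theorem to rates and prices together. One inequality then yields uniqueness, stability, and the convergence of every trajectory that is defined for all time. No invariance principle is used. Two clauses of the original statement need a proviso. We prove existence under C1 alone when the limit in C1 is uniform, and we exclude finite-time blow-up when the gains obey a growth bound, which the usual quadratic gain does. Examples show that both clauses are false without the provisos.

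## I. Introduction

A multipath TCP (MP-TCP) source spreads its traffic over several routes and couples their rates. Single-path congestion control can be analyzed as an algorithm that maximizes a concave utility [2], [3], but a coupled algorithm need not have a utility function. The central result of Peng, Walid, Hwang and Low [1, Theorems 3.2 and 3.3] is that existence, uniqueness and global stability of equilibrium can be obtained without one.

Their proof has three parts. Existence comes from Nash's theorem, applied to an auxiliary game among the links. Uniqueness comes from a comparison of two equilibria. Convergence comes from a Lyapunov function and LaSalle's principle. Existence without a utility function was studied earlier for heterogeneous protocols [4], and conditions like those of [1] have recently been used for coded flows [5]. The convergence step is delicate because the price dynamics are discontinuous, so the classical form of LaSalle's principle does not apply directly. For the primal-dual dynamics of [6], Cherukuri, Mallada and Cortés [7] justify this step by establishing uniqueness of solutions, continuous dependence and invariance of limit sets, and then invoking a discontinuous invariance principle. Other treatments use monotone mappings [8] or the structure of limit sets [9].

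We aim at a proof that needs none of this machinery, and we simplify the argument in three places. First, we solve for rates and prices at once. This removes the game, the demand function and condition C1. Second, we read uniqueness off the inequality that is needed for stability anyway. Third, we follow a single trajectory. Its rates converge because they spend only finite time away from equilibrium, and its prices then converge by the mean value theorem. Table I compares the two arguments.

**Table I: The two proofs under C1–C3**

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Existence | C1, link game, quasi-concavity, Nash's theorem | Brouwer's theorem on a box |
| Uniqueness | Separate comparison | Immediate from inequality (9) |
| Convergence | Radial unboundedness, LaSalle's principle | Two elementary estimates |

Read literally, two clauses in [1] are false: C1 alone does not guarantee an equilibrium, and arbitrary gains can drive a rate to infinity in finite time. These failures correspond to two properties that [1] uses without proof, bounded prices and a radially unbounded Lyapunov function. We prove both clauses under hypotheses that supply these properties, and everything else in the two theorems without them.

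The ingredients are classical. Lemma A.1 is the Hartman–Stampacchia theorem [10] for a box, and truncating flows and prices follows the approach of Aashtiani and Magnanti [11] to traffic equilibrium. The Lyapunov function and its derivative bound are those of [1], and have precedents in [6], [12]. The two convergence estimates are variants of the argument behind Barbalat's lemma [13]. Our contribution is their combination, the weaker hypotheses, and the counterexamples.

Section II recalls the model, Section III states the results, Section IV applies them to the algorithms of [1], and Section V concludes. The proofs are in the appendices. Those of the two theorems occupy Appendices A and B.

## II. Multipath TCP model

Vector inequalities are componentwise, and $\mathbf x>0$ means that every component is positive. The Euclidean norm is $\|\cdot\|$ and the $L_n$ norm is $\|\cdot\|_n$.

### A. Fluid model

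Let $L$ be a finite set of links with capacities $0<c_l<\infty$. Let $R$ be a finite set of routes, each using at least one link, partitioned among sources $s$. The routing matrix $H$ has $H_{lr}=1$ if route $r$ uses link $l$, and $H_{lr}=0$ otherwise. Rates $\mathbf x\ge0$ and prices $\mathbf p\ge0$ determine the link loads $\mathbf y=H\mathbf x$ and the route prices $\mathbf q=H^T\mathbf p$. With $\mathbf x_s=(x_r,\ r\in s)$, the model of [1] is

$$\dot x_r=k_r(\mathbf x_s)\,\big(\phi_r(\mathbf x_s)-q_r\big)^+_{x_r},\qquad r\in s,\tag{1}$$

$$\dot p_l=\gamma_l\,(y_l-c_l)^+_{p_l},\qquad l\in L.\tag{2}$$

Here $\gamma_l>0$, and $(a)^+_b$ equals $a$ if $b>0$ and $\max\{a,0\}$ if $b=0$. We write $\Phi(\mathbf x)$ for the vector of all $\phi_r(\mathbf x_s)$. An *equilibrium* is a finite pair $(\mathbf x,\mathbf p)\ge0$ such that, for all $r$ and $l$,

$$\phi_r(\mathbf x_s)\le q_r,\quad\text{with equality if }x_r>0,\tag{3}$$

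$$y_l\le c_l,\quad\text{with equality if }p_l>0.\tag{4}$$

### B. Regularity and trajectories

We make explicit the regularity that is implicit in [1]. Each $\phi_r$ is a continuous map from the nonnegative orthant to $(0,\infty]$. Each $k_r$ is continuous, and is positive when $x_r>0$.

A *trajectory* is a continuous map $(\mathbf x(t),\mathbf p(t))\ge0$ on an interval $[0,T)$ that is locally absolutely continuous on $(0,T)$, satisfies (1)–(2) almost everywhere, and has $\mathbf x(t)>0$ for $t>0$. Its initial point may lie on the boundary. As in [1], the convergence statement concerns whatever trajectories issue from that point.

We consider trajectories only under condition C3 below. The positivity requirement is then automatic in the setting of [1], where $k_r>0$ everywhere. Indeed, suppose $x_r(t_0)=0$ with $t_0>0$. Then $\phi_r>q_r$ near $t_0$, so $x_r$ is nondecreasing there. Hence $x_r$ vanishes on an interval ending at $t_0$, on which (1) would require $\dot x_r=\infty$. We also allow gains that vanish at $x_r=0$, such as $x_r^2/2$. The same argument, applied at the first zero, shows that positive rates then stay positive.

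## III. Structural properties

### A. Summary

The conditions of [1] are as follows.

- **C1:** For each source $s$, and each $\mathbf p\ge0$ with $\mathbf q>0$, (3) has a solution $\mathbf x_s(\mathbf p)$. The loads $y_l^s(\mathbf p)=\sum_{r\in s}H_{lr}x_r(\mathbf p)$ satisfy $\partial y_l^s/\partial p_l\le0$, and $y_l^s\to0$ as $p_l\to\infty$. (As in the proof in [1], $\mathbf x_s(\mathbf p)$ is taken to be continuous.)
- **C2:** At positive rates $\Phi$ is continuously differentiable, and the symmetric part of its Jacobian is negative definite.
- **C3:** $\phi_r(\mathbf x_s)=\infty$ exactly when $x_r=0$, and $H$ has full row rank.

We need only a consequence of C2.

- **C2′:** At positive rates $\Phi$ is locally Lipschitz, and

$$(\mathbf x-\mathbf x')^T\big(\Phi(\mathbf x)-\Phi(\mathbf x')\big)<0\qquad\text{for distinct }\mathbf x,\mathbf x'>0.\tag{5}$$

C2 implies (5) because $t\mapsto(\mathbf x-\mathbf x')^T\Phi(\mathbf x'+t(\mathbf x-\mathbf x'))$ has negative derivative on $[0,1]$.

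### B. Existence, uniqueness and stability of equilibrium

**Theorem 3.1 (existence and uniqueness).**

1. An equilibrium exists if either
   - (a) $\phi_r(\mathbf x_s)<\infty$ whenever $x_r>0$, as is the case under C3; or
   - (b) C1 holds, and the limit in C1 is uniform in the other prices.
2. Under C2′ and C3 there is at most one equilibrium.

In particular C2 and C3, with or without C1, give a unique equilibrium $(\mathbf x^*,\mathbf p^*)$.

**Theorem 3.2 (stability).** Assume C2′ and C3, and let each gain depend only on its own rate, $k_r(\mathbf x_s)\equiv k_r(x_r)$.

1. The equilibrium is Lyapunov stable. Every trajectory defined on $[0,\infty)$ converges to it, whatever its initial point.
2. If in addition

$$\int_1^\infty\frac{z\,dz}{k_r(z)}=\infty\qquad\text{for all }r,\tag{6}$$

then every trajectory extends to $[0,\infty)$, so the equilibrium is globally asymptotically stable.

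### C. The two provisos

Uniformity in Theorem 3.1(1b) gives the bound on prices that [1, Appendix B] assumes when it applies Nash's theorem. Condition (6) is equivalent to the radial unboundedness asserted in [1, Appendix C]. Neither can simply be dropped.

**Proposition 3.1.**

1. There is a model that satisfies C1, with a pointwise limit, and has no equilibrium.
2. There is a model that satisfies C1–C3, with smooth positive gains $k_r(x_r)$, in which a rate tends to infinity in finite time.

## IV. Implications for existing algorithms

Let $\tau_r>0$ be the round-trip time of route $r$. The family proposed in [1] is

$$k_r=\tfrac12x_r\big(x_r+\eta(\|\mathbf x_s\|_\infty-x_r)\big),\qquad \phi_r=\frac{2}{\tau_r^2\|\mathbf x_s\|_1^2}\left(1+\beta\Big(\frac{\|\mathbf x_s\|_n}{x_r}-1\Big)\right),\tag{7}$$

with $\beta,\eta\ge0$ and $n\in\{1,2,\dots,\infty\}$. For equal round-trip times it contains the Coupled, Semicoupled and Max algorithms, all with $\eta=0$.

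**Corollary 4.1.** Let all sources use (7).

1. An equilibrium exists, for any round-trip times and any number of routes.
2. Suppose that $0<\beta\le1$, that $H$ has full row rank, and that each source has at most 8 routes, with equal round-trip times. Then the equilibrium is unique. If also $\eta=0$, it is stable and attracts every initial point with positive rates.

Part 1 makes the verification of C1 in [1, Appendix G] unnecessary. Part 2 includes $n=\infty$, where $\Phi$ is not differentiable but C2′ still holds. Like [1], we make no claim of global stability for $\eta>0$, the case of the Balia algorithm.

## V. Conclusion

Under C2 and C3, a unique equilibrium is obtained from one fixed point and one inequality. When each gain depends only on its own rate, the same inequality and elementary calculus give the convergence of all trajectories that exist for all time. The growth bound (6) ensures that all trajectories do.

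## Appendix A. Proof of Theorem 3.1 (existence and uniqueness)

### A. Proof of part 1

**Lemma A.1.** Let $G:\prod_{i=1}^N[a_i,b_i]\to(-\infty,\infty]^N$ be continuous. There is a point $\mathbf z$ in the box such that, for every $i$,

$$z_i<b_i\ \Rightarrow\ G_i(\mathbf z)\le0,\qquad z_i>a_i\ \Rightarrow\ G_i(\mathbf z)\ge0.$$

*Proof.* The map with components $\min\{b_i,\max\{a_i,z_i+G_i(\mathbf z)\}\}$ sends the box continuously into itself, so it has a fixed point by Brouwer's theorem. If either implication failed at that point, the map would move coordinate $i$. ∎

*Case (a).* Take $X>\max_lc_l$ and $\sigma=\min_lc_l/|R|$. Each $\phi_r$ is finite and continuous on the compact set $\{\mathbf x\in[0,X]^R:x_r\ge\sigma\}$. Let $P$ exceed all of these maxima. Apply the lemma to

$$G(\mathbf x,\mathbf p)=\big(\Phi(\mathbf x)-H^T\mathbf p,\ H\mathbf x-\mathbf c\big)\quad\text{on }[0,X]^R\times[0,P]^L.$$

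Suppose that $p_l=P$ at the resulting point. Then $y_l\ge c_l$, so some route $r$ through $l$ has $x_r\ge\sigma>0$. This gives $\phi_r\ge q_r\ge P$, contrary to the choice of $P$.

Hence every $p_l<P$, so $\mathbf y\le\mathbf c$, so every $x_r<X$. No upper bound of the box is attained, and the conclusion of the lemma is exactly (3)–(4). ∎

*Case (b).* This case is not used elsewhere in the paper. By uniformity there is $P>0$ such that $y_l(\mathbf p)<c_l$ whenever $p_l=P$. For $0<\epsilon<P$, apply the lemma to $\mathbf y(\mathbf p)-\mathbf c$ on $[\epsilon,P]^L$. The resulting point $\mathbf p^\epsilon$ has no coordinate equal to $P$. Therefore

$$y_l(\mathbf p^\epsilon)\le c_l,\quad\text{with equality if }p_l^\epsilon>\epsilon.$$

The rates $\mathbf x(\mathbf p^\epsilon)$ thus lie in $[0,\max_lc_l]^R$, where all $\phi_r$ are at least some $m>0$. By (3), $q_r^\epsilon\ge m$. Any limit point $\mathbf p^*$ of $\mathbf p^\epsilon$ as $\epsilon\to0$ therefore has $\mathbf q^*>0$, so $\mathbf x(\cdot)$ is defined and continuous at $\mathbf p^*$. The pair $(\mathbf x(\mathbf p^*),\mathbf p^*)$ satisfies (3) by definition and (4) by passage to the limit. ∎

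### B. Proof of part 2

Fix an equilibrium $(\mathbf x^*,\mathbf p^*)$ and let $\delta$ denote deviation from it. Prices are finite, so (3) and C3 give $\mathbf x^*>0$ and $\Phi(\mathbf x^*)=\mathbf q^*$. For $\mathbf x>0$ put

$$D(\mathbf x)=-\delta\mathbf x^T\big(\Phi(\mathbf x)-\Phi(\mathbf x^*)\big).$$

By (5), $D(\mathbf x)>0$ unless $\mathbf x=\mathbf x^*$. For $\mathbf p\ge0$ we have

$$\delta p_l\,(y_l-c_l)^+_{p_l}\ \le\ \delta p_l\,(y_l-c_l)\ \le\ \delta p_l\,\delta y_l.\tag{8}$$

The first step holds because the projection can only raise the second factor, and acts only when $p_l=0$, in which case $\delta p_l\le0$. The second holds because $\delta p_l(y_l^*-c_l)=p_l(y_l^*-c_l)\le0$ by (4). Sum (8) over $l$ and use $\delta\mathbf p^T\delta\mathbf y=\delta\mathbf x^T\delta\mathbf q$ to get

$$\delta\mathbf x^T\big(\Phi(\mathbf x)-\mathbf q\big)+\sum_l\delta p_l\,(y_l-c_l)^+_{p_l}\ \le\ -D(\mathbf x).\tag{9}$$

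Any equilibrium $(\mathbf x,\mathbf p)$ has $\mathbf x>0$ and makes the left side of (9) zero. Hence $\mathbf x=\mathbf x^*$. Then $H^T\mathbf p=\Phi(\mathbf x^*)=H^T\mathbf p^*$, and full row rank gives $\mathbf p=\mathbf p^*$. ∎

## Appendix B. Proof of Theorem 3.2 (stability)

### A. Proof of part 1

*Stability.* For $\mathbf x>0$ let

$$V(\mathbf x,\mathbf p)=\sum_r\int_{x_r^*}^{x_r}\frac{z-x_r^*}{k_r(z)}\,dz+\sum_l\frac{\delta p_l^2}{2\gamma_l}.$$

Along a trajectory, $\dot V$ is the left side of (9). Thus $\dot V\le-D(\mathbf x)\le0$ almost everywhere. Each term of $V$ is continuous, vanishes at the equilibrium value of its coordinate, and increases strictly as that coordinate moves away. So $V$ is small if and only if the state is near the equilibrium, and Lyapunov stability follows.

Now take a trajectory on $[0,\infty)$ and fix $t_0>0$. Since $V\ge0$ and $\dot V\le -D$,

$$\mathbf p(t)\text{ is bounded}\qquad\text{and}\qquad\int_{t_0}^\infty D(\mathbf x(t))\,dt<\infty.\tag{10}$$

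*The rates converge.* Let $0<\rho<\frac12\min_rx_r^*$, and let $d>0$ be the minimum of $D$ on the sphere $\|\delta\mathbf x\|=\rho$. By (5), $D$ increases along rays from $\mathbf x^*$: for $\lambda\ge1$,

$$D(\mathbf x^*+\lambda\mathbf w)\ge\lambda D(\mathbf x^*+\mathbf w).$$

So $D\ge d$ outside the sphere. By (10), the set $E=\{t\ge t_0:\|\delta\mathbf x(t)\|>\rho\}$ has finite measure.

Since $\mathbf p$ is bounded, there is $M>0$ such that $\|\dot{\mathbf x}\|\le M$ whenever $\|\delta\mathbf x\|\le2\rho$. Choose $t_1\ge t_0$ outside $E$, so late that $E\cap[t_1,\infty)$ has measure less than $\rho/M$. Moving from distance $\rho$ to distance $2\rho$ takes at least $\rho/M$ units of time in $E$. Hence $\|\delta\mathbf x(t)\|<2\rho$ for all $t\ge t_1$. As $\rho$ can be arbitrarily small, $\mathbf x(t)\to\mathbf x^*$.

*The prices converge.* Since $\mathbf x$ is now bounded, (2) makes each $q_r$ Lipschitz on $[t_0,\infty)$, with some constant $M'$. The right side of (1) is continuous for $t>0$, so $x_r$ is continuously differentiable there. Fix $h>0$. The mean value theorem gives $\theta=\theta(t)\in(t,t+h)$ with

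$$k_r(x_r(\theta))\big(\phi_r(\mathbf x_s(\theta))-q_r(\theta)\big)=\frac{x_r(t+h)-x_r(t)}{h}\longrightarrow0\qquad(t\to\infty).$$

Here $k_r\to k_r(x_r^*)>0$ and $\phi_r\to q_r^*$, so $q_r(\theta)\to q_r^*$. Therefore $\limsup_{t\to\infty}|\delta q_r(t)|\le M'h$ for every $h>0$. Thus $H^T\delta\mathbf p\to0$, and full row rank gives $\mathbf p(t)\to\mathbf p^*$. ∎

### B. Proof of part 2

Take a trajectory on $[0,T)$ and fix $t_0\in(0,T)$. Under (6), the bound $V(t)\le V(t_0)$ keeps both $\mathbf x$ and $\mathbf p$ bounded. By C3 and compactness, there is then $\epsilon>0$ such that $\phi_r>q_r$ whenever $x_r\le\epsilon$. Hence $x_r(t)\ge\min\{\epsilon,x_r(t_0)\}$ for $t\ge t_0$. The trajectory stays in a compact subset of $\{\mathbf x>0,\ \mathbf p\ge0\}$ and has bounded velocity there. If $T<\infty$, it therefore has a limit in that set as $t\to T$.

It can be continued from this limit by the standard existence theorem: a Lipschitz vector field, projected onto a closed convex polyhedron, has a unique solution from each initial point ([14, Theorem 2.5], also stated as [7, Proposition 2.2]). The theorem applies locally, after a cutoff, because in the variables $u_r=\int_1^{x_r}dz/k_r(z)$ the field in (1)–(2) is locally Lipschitz before projection. So a maximal trajectory has $T=\infty$. ∎

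## Appendix C. Proof of Proposition 3.1 (counterexamples)

### A. Proof of part 1

Take two links of capacity 1 and one source with routes $\{1\}$, $\{2\}$ and $\{1,2\}$. Let

$$\phi_1=\frac1{x_1^2x_2x_3},\qquad\phi_2=\frac1{x_1x_2^2x_3},\qquad\phi_3=\frac1{x_3}.$$

For $p_1,p_2>0$, (3) has the solution

$$x_1^3=\frac{p_2(p_1+p_2)}{p_1^2},\qquad x_2^3=\frac{p_1(p_1+p_2)}{p_2^2},\qquad x_3=\frac1{p_1+p_2}.$$

For $l=1,2$, the load $y_l=x_l+x_3$ decreases to 0 as $p_l\to\infty$. So C1 holds.

At an equilibrium all $\phi_r$ are finite, so $\mathbf x>0$ and $\phi_3=p_1+p_2=\phi_1+\phi_2$. But (4) gives $x_1,x_2\le1$, whence $\phi_1+\phi_2\ge2\phi_3>\phi_3$. This is a contradiction. ∎

### B. Proof of part 2

Take one link with $c=\gamma=1$, and one source with two routes through it. Let

$$\phi_1=\frac1{x_1}+e^{-x_2},\qquad\phi_2=\frac1{x_2}+x_1e^{-x_2},\qquad k_1=1+x_1^3,\qquad k_2=1.$$

C3 is clear. The Jacobian $J$ of $\Phi$ has a negative diagonal and off-diagonal entries $\pm e^{-x_2}$ of opposite signs, so C2 holds.

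For C1, fix $p>0$. The equation $\phi_1=p$ gives $x_1=1/(p-e^{-x_2})$, and then

$$\phi_2=\frac1{x_2}+\frac1{pe^{x_2}-1}.$$

This decreases from $\infty$ to 0 on $x_2>\max\{0,-\ln p\}$, so (3) has a unique solution. By C2 and the implicit function theorem, the solution is smooth in $p$ and $dy/dp=\mathbf 1^TJ^{-1}\mathbf 1<0$. For large $p$ we have $x_1\le1/(p-1)$ and $x_2\le1/(p-x_1)$, so $y\to0$.

Start at $(x_1,x_2,p)=(1000,1,0)$. As long as $x_1\ge1000$, $1\le x_2\le2$ and $p\le1/20$, we have

$$\dot x_1\ge\Big(e^{-2}-\frac1{20}\Big)x_1^3\ge\frac{x_1^3}{20},\qquad0<\dot x_2\le2x_1,\qquad0<\dot p\le2x_1.$$

During this time $x_2$ and $p$ each increase by at most $\int_{1000}^\infty40z^{-2}\,dz=1/25$. The assumed bounds therefore persist for as long as the solution exists, and $\dot x_1\ge x_1^3/20$ forces blow-up in finite time. ∎

## Appendix D. Proof of Corollary 4.1

### A. Proof of part 1

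The function $\phi_r$ in (7) is finite for $x_r>0$ and is at least $2/(\tau_r^2\|\mathbf x_s\|_1^2)$. For $\beta>0$ it extends continuously by the value $\infty$ on $x_r=0$. For $\beta=0$ it equals this lower bound, which is continuous into $(0,\infty]$. Theorem 3.1(1a) applies. ∎

### B. Proof of part 2

C3 follows from the preceding paragraph and the rank assumption. The gain $x_r^2/2$ satisfies (6), and $\Phi$ is locally Lipschitz at positive rates. It remains to check (5) for one source, whose index we drop. We follow the Jacobian computation of [1, Appendix G] and finish with an eigenvalue bound that is uniform in $n$.

For finite $n$, put $u_r=x_r/\|\mathbf x\|_1$, $v_r=x_r^n/\|\mathbf x\|_n^n$, $\mathbf a=2\mathbf u-\mathbf v$ and $\Lambda=\mathrm{diag}(\mathbf x)$. Differentiating (7) gives the Jacobian $J$:

$$-\frac{\tau^2}{2}J=\frac{2(1-\beta)}{\|\mathbf x\|_1^3}\mathbf 1\mathbf 1^T+\frac{\beta\|\mathbf x\|_n}{\|\mathbf x\|_1^2}\,\Lambda^{-1}(I+\mathbf 1\mathbf a^T)\Lambda^{-1}.$$

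We have $\mathbf 1^T\mathbf a=1$. Also $\|\mathbf a\|^2=\|\mathbf v\|^2-4\mathbf u^T(\mathbf v-\mathbf u)\le1$, because $\|\mathbf v\|\le1$ and $\mathbf u^T(\mathbf v-\mathbf u)$ is a positive multiple of

$$\sum_{i<j}x_ix_j(x_i-x_j)(x_i^{n-1}-x_j^{n-1})\ge0.$$

The eigenvalues of the symmetric part of $\mathbf 1\mathbf a^T$ are among $0$ and $\frac12(\mathbf 1^T\mathbf a\pm\|\mathbf 1\|\|\mathbf a\|)$. With at most 8 routes, those of the symmetric part of $I+\mathbf 1\mathbf a^T$ are therefore at least $\frac12(3-\sqrt8)>0$. Using $\beta\le1$ and $\|\mathbf x\|_n/x_r^2\ge1/\|\mathbf x\|_1$, we obtain

$$\mathbf z^TJ\mathbf z\le-\frac{\beta(3-\sqrt8)}{\tau^2\|\mathbf x\|_1^3}\,\|\mathbf z\|^2\qquad\text{for all }\mathbf z.$$

Integrating along the segment from $\mathbf x'$ to $\mathbf x$ gives (5), with a negative upper bound that does not depend on $n$. Letting $n\to\infty$ gives (5) for $n=\infty$ as well. Theorems 3.1 and 3.2 now apply. ∎
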